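# Sharp Worst-Case Limits of Fixed Laplacian Regularization for Image and Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Laplacian regularization rests on the belief that no fixed Dirichlet energy suits all missing patterns. We prove a sharp worst-case form of this belief. Consider noiseless Lipschitz images on a $d$-dimensional grid of spacing $1/n$, $d\ge2$, completed by minimizing a graph $q$-Dirichlet energy with $q>1$. The weights are symmetric, nonnegative and connected, and are chosen before the image and the missing pattern. They are otherwise arbitrary. We measure the worst error, over images and patterns, at a pixel adjacent to an observed pixel. The best possible error has order $1$ if $q<d$ and order $1/\log n$ if $q=d$. In particular, for planar images no fixed Laplacian improves this error over the five-point stencil by more than a constant factor, whereas weights adapted to the pattern give $1/n$. We also show that fixed weights can attain the observed values continuously, uniformly over patterns and resolutions, if and only if $q>d$. The proof combines a topological obstruction with an energy estimate for sphere-valued maps that holds on every finite connected graph.

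## 1 Introduction

Similar pixels, patches or rows of an image tend to carry similar values. The Dirichlet energy of a weighted graph turns this prior into a regularizer, and the quality of the completion then depends on the graph. Li, Sun, Wang and Wang [1] observed that a regularizer which works for randomly missing pixels can fail for a missing patch. This led them to adaptive and implicit regularization (AIR), which learns the Laplacian anew for each problem.

This paper shows that, in the worst case, the failure is shared by every fixed graph with nonnegative symmetric weights. We consider the energies $\sum w_{xy}|u(x)-u(y)|^q$, $q>1$, on a grid of spacing $1/n$ in dimension $d\ge2$. Let $\mathrm{Err}(w,1/n)$ be the largest interpolation error at a pixel adjacent to an observed one, over all missing patterns and all noiseless $1$-Lipschitz images. Theorem 2 gives

$$
\inf_w\mathrm{Err}(w,1/n)\asymp\begin{cases}1,&q<d,\\ 1/\log n,&q=d.\end{cases}
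$$

For integers $q>d$ the order is $n^{-(q-d)/(q-1)}$, up to a power of $\log n$. The nearest-neighbor lattice attains all the upper bounds. The lower bounds need only a smooth rank-one image and a missing patch with one observed pixel inside. Theorem 3 shows that uniformly continuous attainment of the data by fixed weights is possible exactly when $q>d$. Corollary 1 gives a rank-two matrix for which no row Laplacian handles all patterns well, even if it is computed from the complete matrix.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the results, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Preliminary

### 2.1 Related works

#### 2.1.1 Dirichlet energy in completion problems

Minimizing a graph energy subject to observed values is standard in semi-supervised learning [2] and nonlocal image processing [3]. Boyarski, Vedula and Bronstein [4] combine fixed row and column Laplacians with deep matrix factorization [5]. AIR [1] makes these Laplacians trainable. Its theory concerns the training dynamics, and its case against fixed regularizers is experimental.

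#### 2.1.2 Degeneracy on geometric graphs

Nadler, Srebro and Zhou [6] showed that harmonic interpolation on geometric graphs develops spikes at isolated labels when $d\ge2$. El Alaoui et al. [7] identified the threshold $q=d$ for $q$-energies; see also [8] for the associated resistances. Slepčev and Thorpe [9] established the continuum limits, and Calder, Slepčev and Thorpe [10] treated growing numbers of labels. These results concern prescribed constructions, in which the weights come from distances between data points.

Shi, Osher and Zhu [11] proposed increasing the weights near the labels. Calder and Slepčev [12] proved that a suitably singular reweighting restores continuity for $q=2$. Both graphs depend on where the labels are. Higher-order energies are another remedy [13]; they lie outside the class considered here.

#### 2.1.3 Sphere-valued maps and dimension

Our proof borrows two tools from geometric analysis. One is radial projection from a random center. It goes back to Federer and Fleming [14], and was used for sphere-valued maps by Hardt and Lin [15] and by Hardt, Kinderlehrer and Lin [16], who derived universal interior energy bounds in Euclidean domains. The other is Widman's hole-filling iteration [17].

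Kigami [18] and Sasaya [19] relate resistance scaling to conformal dimension under doubling-type hypotheses. We impose no such hypothesis on the graph.

### 2.2 Could a better fixed graph be enough?

The known degeneracy results leave this question open. The weights may be nonlocal and may range over arbitrarily many orders of magnitude, so there need be no continuum energy to analyze. Spikes can indeed be avoided. A path that traverses the pixels along a Hilbert curve interpolates linearly between observations. It produces seams instead, because some adjacent pixels are far apart on the path.

One might hope that an intermediate graph avoids both defects. Our results rule this out. For $q=2$ they have a probabilistic meaning. For every irreducible reversible Markov chain on the grid, there are adjacent pixels $x,y$ such that the chain started at $x$ moves a macroscopic distance before hitting $y$ with probability at least $c/\log n$ if $d=2$, and at least $c$ if $d\ge3$. These are the orders for simple random walk.

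### 2.3 Notations

Throughout, $d\ge2$ and $q>1$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,q$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

A finite set $V\subset[0,1]^d$ is *$\eta$-dense* if every point of the cube is at distance less than $\eta$ from $V$. We always take $\eta\le1/16$. Distinct points are *neighbors*, written $x\sim y$, if $\|x-y\|<2\eta$. The main example is the grid $V_n=\{0,1/n,\dots,1\}^d$ with $\eta=1/n$.

A *graph* on $V$ is a family of weights $w_{xy}=w_{yx}\ge0$ whose positive edges connect $V$. It need not be related to $\sim$. The *lattice* on $V_n$ has unit weights between pixels that differ by $1/n$ in one coordinate and agree in the others. We orient each edge arbitrarily and write $du$ for the increment of $u$ along it. Sums without an index run over edges.

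## 3 Fixed Laplacian Regularization

### 3.1 The model

For a scalar or vector function $u$ on $V$, put

$$
\mathcal R(u)=\sum w\,|du|^q .
$$

Given an image $f$ and a nonempty observed set $\Omega\subset V$, let $\hat f_\Omega$ be the unique minimizer of $\mathcal R$ among functions equal to $f$ on $\Omega$.

For $q=2$, this includes the regularizer $\lambda_r\operatorname{tr}(X^\top L_rX)+\lambda_c\operatorname{tr}(XL_cX^\top)$ of [1] with frozen Laplacians, together with any block-similarity terms. A full-width factorization of $X$, of any depth, represents every matrix and so does not change the globally minimizing $X$.

### 3.2 The error and the adaptive benchmark

Define

$$
\mathrm{Err}(w,r)=\sup\big\{|\hat f_\Omega(x)-f(x)|:\ f\text{ is }1\text{-Lipschitz},\ \emptyset\ne\Omega\subset V,\ x\in V,\ \operatorname{dist}(x,\Omega)\le r\big\}.
$$

A graph that may depend on $\Omega$ achieves error at most $\operatorname{dist}(x,\Omega)$ at every point. It suffices to join the observed points to each other, and each missing point to one nearest observed point. No method does better in the worst case, since the images $\pm\operatorname{dist}(\cdot,\Omega)$ give the same observations.

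### 3.3 Faces and capacities

A *$d$-frame* on a finite set $V$ consists of a symmetric neighbor relation and $d$ pairs of disjoint nonempty sets $\Gamma_i^-,\Gamma_i^+$, called faces, that satisfy condition (M) below. A map $\sigma:V\to\mathbb R^d$ is *admissible* if $\pm\sigma_i\ge0$ on $\Gamma_i^\pm$ for all $i$.

**(M)** For every admissible $\sigma$, the origin is a convex combination of values of $\sigma$ at points that are pairwise neighbors.

An $\eta$-dense set is a $d$-frame with $\Gamma_i^-=\{x_i<\eta\}$ and $\Gamma_i^+=\{x_i>1-\eta\}$. Indeed, the Poincaré–Miranda theorem [20] says that a continuous map $[0,1]^d\to\mathbb R^d$ has a zero if, for every $i$, its $i$th component is nonpositive on $\{\xi_i=0\}$ and nonnegative on $\{\xi_i=1\}$. Apply it to

$$
\xi\mapsto\sum_{x\in V}(\eta-\|\xi-x\|)_+\,\sigma(x).
$$

Multilinear interpolation shows in the same way that every rectangular grid is a frame, with the corners of each cell as neighbors.

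For a nonempty set $Z$ and $x\notin Z$, let

$$
\operatorname{cap}(x,Z)=\min\{\mathcal R(u):u(x)=1,\ u|_Z=0\},
$$

and let $h_x^Z$ be the minimizer. Set $\operatorname{cap}(x,Z)=\infty$ for $x\in Z$, and write $\operatorname{cap}(x,y)$ for $\operatorname{cap}(x,\{y\})$. For a sign vector $o\in\{\pm1\}^d$, put

$$
Z_o=\bigcup_{i=1}^d\Gamma_i^{-o_i},\qquad K_x=\min_o\operatorname{cap}(x,Z_o)\in(0,\infty).
$$

Thus $K_x$ is the least energy needed to separate $x$ from one face of each opposite pair.

## 4 Theoretical Analysis of Fixed Regularizers

We first show that every graph has a pair of neighbors that is cheap to separate. We then convert this into an interpolation error. Appendix A collects the standard facts about potentials that we use.

### 4.1 A capacity inequality for all graphs

For $q\le d$ and $N=|V|$, set $\Lambda=1$ if $q<d$ and $\Lambda=\log N$ if $q=d$.

**Theorem 1.** *Let $w$ be a graph on a $d$-frame $V$, and suppose that*

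$$
\operatorname{cap}(x,y)\ge\Theta K_x\qquad\text{for all }x\sim y. \tag{1}
$$

*(a) If $1<q\le d$, then $\Theta\le C\Lambda^{q-1}$.*

*(b) If $V=V_n$ and $q>d$ is an integer, then $\Theta\le Cn^{q-d}(\log n)^{q(q-1)/d}$.*

*Proof.* See Appendix B. ∎

Now let $V$ be $\eta$-dense and $0<\|x-y\|\le1/8$. Fix a set $Z=Z_o$ at distance at least $1/4$ from both points. For example, take from each pair the face farther from $x$. Define

$$
\delta(x,y)=\max\{1-h_y^Z(x),\ 1-h_x^Z(y)\}.
$$

**Lemma 1.** *(a) If $\delta(x,y)\le\delta$ and $0<\delta\le c$, then $\operatorname{cap}(x,y)\ge c\,\delta^{1-q}\max\{K_x,K_y\}$.*

*(b) $\mathrm{Err}(w,\|x-y\|)\ge c\,\delta(x,y)$.*

*Proof.* Part (a) follows from Lemma 2 in Appendix A. For (b), assume $\delta(x,y)=1-h_y^Z(x)$. Let $\psi$ be smooth, equal to $1$ on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. Take

$$
f(z)=c_0\prod_{i=1}^d\psi(z_i-y_i),\qquad \Omega=\{y\}\cup\{z\in V:\|z-y\|\ge1/4\}, \tag{2}
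$$

with $c_0$ small enough that $f$ is $1$-Lipschitz. Since $Z\subset\Omega$, the comparison principle gives $\hat f_\Omega\le c_0h_y^Z$. As $f(x)=c_0$, the error at $x$ is at least $c_0\delta(x,y)$. ∎

### 4.2 The optimal error of a fixed regularizer

**Theorem 2.** *Let $d\ge2$ and $n\ge16$, and let $e_n=\inf_w\mathrm{Err}(w,1/n)$, the infimum being over all graphs on $V_n$.*

*(a) If $1<q<d$, then $c\le e_n\le1$.*

*(b) If $q=d$, then $c/\log n\le e_n\le C/\log n$.*

*(c) If $q>d$ and $\alpha=(q-d)/(q-1)$, then $e_n\le Cn^{-\alpha}$. If $q$ is also an integer, then $e_n\ge cn^{-\alpha}(\log n)^{-q/d}$.*

*The upper bounds hold for the lattice, and the lower bounds are realized by data of the form (2). For $1<q\le d$, every graph on every $\eta$-dense set satisfies $\mathrm{Err}(w,2\eta)\ge c/\Lambda$.*

*Proof.* **Lower bounds.** Let $\delta=\max_{x\sim y}\delta(x,y)$. It is positive by Lemma 1(a), because capacities between distinct points are finite. Either $\delta>c$, or (1) holds with $\Theta=c\delta^{1-q}$. For $q\le d$, Theorem 1(a) therefore gives

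$$
\max_{x\sim y}\delta(x,y)\ge c/\Lambda. \tag{3}
$$

For integers $q>d$, Theorem 1(b) gives $\delta\ge cn^{-\alpha}(\log n)^{-q/d}$. Now apply Lemma 1(b).

**Upper bounds.** The bound in (a) is the maximum principle. For the others, use the lattice and fix $y\in\Omega$.

Let $q=d$. Let $h$ be the potential of $y$ relative to $\{z:\|z-y\|\ge n^{-1/2}\}$, with capacity $K$. The test function

$$
\Big(1-\frac{\log(1+n\|z-y\|)}{\log(1+\sqrt n)}\Big)_+
$$

shows that $K\le C(\log n)^{1-d}$. The function $b=n^{-1/2}+1-h$ dominates $|f-f(y)|$, and $L_qb\ge0$ off $y$. By comparison, $|\hat f_\Omega-f(y)|\le b$. For $x\sim y$ we have $\operatorname{cap}(x,y)\ge c$. If $h(x)<1$, applying (4) and (6) to $[h]_{h(x)}^1$ gives $c\le K(1-h(x))^{1-d}$. Hence $1-h(x)\le C/\log n$, which proves (b).

Let $q>d$, and put $\rho(z)=\sum_i|z_i-y_i|$. Then $|L_q\rho|\le2dn^{1-q}$, and $L_q\rho(z)=0$ unless some $z_i\in\{0,y_i,1\}$. Thus $\sum_z|L_q\rho(z)|\le Cn^{d-q}$. By convex minimization there is a function $b$ with $b(y)=0$ and $L_qb=|L_q\rho|$ off $y$. Comparison gives first $b\ge\rho$ and then $|\hat f_\Omega-f(y)|\le b$. Testing the equation for $b$ with $\min\{b,b(x)\}$ yields

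$$
b(x)^q\operatorname{cap}(x,y)\le\mathcal R(\min\{b,b(x)\})\le Cn^{d-q}\,b(x).
$$

Morrey's inequality $|u(x)-u(y)|^q\le C\|x-y\|^{q-d}\int|\nabla u|^q$, applied to multilinear interpolants, gives $\operatorname{cap}(x,y)\ge c(n\|x-y\|)^{d-q}$. So $b(x)\le C\|x-y\|^\alpha$. The lattice therefore satisfies $\mathrm{Err}(w,r)\le Cr^\alpha$ for all $r\le1$. ∎

For planar images and $q=2$, fixing the graph thus multiplies the worst error next to an observed pixel by a factor of order $n/\log n$. For volumes or video, this error does not tend to zero at all. In (2), the missing pixel even has exactly the same value as its observed neighbor.

**Remark 1 (penalized models).** Suppose $u$ minimizes $\lambda\mathcal R$, $\lambda>0$, plus a fidelity term that depends only on $u|_\Omega$. Then $u$ is the interpolant of its own values on $\Omega$, so $|u-\hat f_\Omega|\le\max_\Omega|u-f|$. Half of each lower bound is therefore incurred either at the missing pixel or at an observed pixel, even if $\lambda$ is tuned to the data.

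**Remark 2 (total variation).** For $q=1$, *some* minimizer has error at least $c$. Take a minimum cut between $\Gamma_1^-$ and $\Gamma_1^+$, and two neighbors on opposite sides of it. One of these faces is at distance at least $1/4$ from both points. Let $S$ be the side not containing that face, and name the points so that $y\in S$ and $x\notin S$. With $\Omega$ as in (2), let $T\ni y$ be a minimum cut separating $y$ from $\Omega\setminus\{y\}$. Then $S\cup T$ also separates the two faces, so by submodularity the cut $S\cap T$ costs no more than $T$. By the coarea formula, $c_0\mathbf 1_{S\cap T}$ is a minimizer for (2), and it vanishes at $x$.

### 4.3 The threshold for continuity

The bound $c/\log n$ leaves room for a very weak modulus of continuity when $q=d$. The next theorem excludes it.

**Theorem 3.** *Let $d\ge2$ and $q>1$. There are graphs $w_n$ on $V_n$ with*

$$
\lim_{r\to0}\ \limsup_{n\to\infty}\ \mathrm{Err}(w_n,r)=0
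$$

*if and only if $q>d$. The condition $q>d$ is also necessary for any sequence of $\eta_n$-dense sets with $\eta_n\to0$.*

*Proof.* See Appendix C. ∎

The threshold found in [7, 9] for geometric graphs therefore cannot be lowered by any fixed choice of weights, if continuity is required uniformly over patterns. This explains why the remedy of [12] makes its weights depend on the observed set.

### 4.4 A Laplacian computed from the complete matrix

Let $M$ be a matrix with distinct rows $M_x$, of which those in $\Omega$ are observed. Given the Laplacian $L$ of a graph on the rows, let $\hat M$ minimize $\operatorname{tr}(X^\top LX)$ subject to the observations. We compare its error with that of copying the most similar observed row:

$$
\varrho(M)=\inf_L\ \max_{\Omega\ne\emptyset,\ x\notin\Omega}\ \frac{|\hat M_x-M_x|}{\min_{y\in\Omega}|M_y-M_x|}.
$$

Here $L$ may depend on all of $M$, but not on $\Omega$.

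**Corollary 1.** *If $M$ has rank one, then $\varrho(M)\le1$. Let $M$ instead be the rank-$d$ matrix whose rows are the points of $V_n$. For large $n$, $\varrho(M)\ge cn/\log n$ if $d=2$, and $\varrho(M)\ge cn$ if $d\ge3$.*

*Proof.* If $M_x=s_xv$, join the rows in the order of $s_x$, with weights inverse to the gaps. The completion is exact between the extreme observed rows, and copies the nearest observed row beyond them.

For the second claim take $q=2$. Then $1-h_y^Z(x)$ is the probability that the random walk on the graph, started at $x$, hits $Z$ before $y$. By (3) and a union bound, there are neighbors $x,y$ and a single face $\Gamma$, at distance at least $1/4$ from $y$, that the walk hits before $y$ with probability $p\ge c/\Lambda$. Observe $\Omega=\Gamma\cup\{y\}$. The coordinate normal to $\Gamma$ is reconstructed at $x$ with error at least $p/4-1/n$, whereas $|M_x-M_y|\le\sqrt d/n$. ∎

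## 5 Conclusion

For $1<q\le d$, no fixed graph improves on the lattice by more than a constant factor in worst-case error next to an observed pixel. Weights adapted to the missing pattern remove the obstruction. This gives a rigorous reason to adapt the Laplacian.

The results concern the worst pixel and the worst pattern, and make no claim about mean squared error. They do not cover signed weights or early-stopped training, and they do not show that the training dynamics of AIR reach the adaptive benchmark. For $q>d$, a logarithmic gap remains at integer exponents, and we have no matching lower bound at other exponents.

## Appendix A. Potentials on Finite Graphs

Let $L_qu(z)=\sum_{z'}w_{zz'}|u(z)-u(z')|^{q-2}(u(z)-u(z'))$. Interpolants satisfy $L_qu=0$ off the constrained set. The *comparison principle* says that if $u\le v$ on a nonempty set and $L_qu\le L_qv$ off it, then $u\le v$ everywhere. It follows by testing with $(u-v)_+$.

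Let $h=h_x^Z$ and $K=\operatorname{cap}(x,Z)$, so that $0\le h\le1$. For every $\phi$ vanishing on $Z$ and every $u$, the definition of capacity gives

$$
K|\phi(x)|^q\le\mathcal R(\phi),\qquad \operatorname{cap}(x,y)\,|u(x)-u(y)|^q\le\mathcal R(u). \tag{4}
$$

The Euler–Lagrange equation is

$$
\sum w\,|dh|^{q-2}dh\,d\phi=K\phi(x). \tag{5}
$$

For $0\le s<t\le1$, define the ramp $[h]_s^t=\min\{1,(h-s)_+/(t-s)\}$. Its increments have the sign of $dh$ and size at most $|dh|/(t-s)$. So (5) gives

$$
\sum w\,|dh|^{q-1}\big|d[h]_s^t\big|=K,\qquad \mathcal R\big([h]_s^t\big)\le K(t-s)^{1-q}. \tag{6}
$$

The energy of a pointwise minimum or maximum of scalar functions is at most the sum of their energies.

**Lemma 2.** *Let $x,y\notin Z$ be distinct, with $h_x^Z(y),h_y^Z(x)\ge1-\delta$ and $0<\delta\le c$. Then $\operatorname{cap}(x,y)\ge c\,\delta^{1-q}\operatorname{cap}(x,Z)$.*

*Proof.* Write $g=h_x^Z$ and $h=h_y^Z$, with capacities $K$ and $K'$. By (4), $K'\le CK$. Let $P=\operatorname{cap}(x,y)$ and $u=h_x^{\{y\}}$. Put $j=|dg|^{q-2}dg-|dh|^{q-2}dh$, which has the sign of $dg-dh$. By (5),

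$$
\sum w\,j\,d\phi=K\phi(x)-K'\phi(y)\quad\text{if }\phi|_Z=0,\qquad\text{and so}\qquad \sum w\,j\,(dg-dh)\le CK\delta. \tag{7}
$$

If $q\le2$, then $|j|^{q/(q-1)}\le Cj\,(dg-dh)$. Take $\phi=\min\{u,g\}$ in (7). Hölder's inequality gives $K\le C(K\delta)^{(q-1)/q}(P+K)^{1/q}$, which proves the claim for small $\delta$.

If $q>2$, then $j^2\le C(|dg|^{q-2}+|dh|^{q-2})\,j\,(dg-dh)$. For $2\delta\le t\le1/2$, take $\phi=\min\{u,[g]_{1-t}^1,[h]_{1-t}^1\}$. Then $\phi(x)\ge1/2$, $\phi(y)=0$ and $\mathcal R(\phi)\le P+CKt^{1-q}$. By (7) and Cauchy–Schwarz,

$$
K\le C\delta\sum w\,(|dg|^{q-2}+|dh|^{q-2})\,|d\phi|^2 .
$$

Consider the terms containing $g$. Edges with $|dg|\le t|d\phi|$ contribute at most $t^{q-2}\mathcal R(\phi)$. Any other edge with $d\phi\ne0$ has an endpoint where $g>1-t$, so

$$
\big|d[g]_{1-2t}^1\big|\ge\frac{\min\{|dg|,t\}}{2t}\ge\frac{|d\phi|}{2}.
$$

On such an edge, $|dg|^{q-2}|d\phi|^2\le2t^{-1}|dg|^{q-1}\big|d[g]_{1-2t}^1\big|$. By (6), these edges contribute at most $2K/t$. The same argument applies to $h$. Hence $K\le C\delta(t^{q-2}P+K/t)$. Taking $t$ to be a large constant multiple of $\delta$ finishes the proof. ∎

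**Lemma 3.** *There is $\beta=\beta(q)\in(0,1/4)$ with the following property. Let $a,x\notin Z$ have capacities to $Z$ within a factor $1+\beta$ of each other. If $h_a^Z$ and $h_x^Z$ both exceed $1-\beta$ at some vertex, then $h_a^Z(x)\ge1/2$.*

*Proof.* Assume $a\ne x$, drop the superscripts, and put $\gamma=\max\{h_a(x),h_x(a)\}$. The inequality $h_a\le1+\gamma-h_x$ holds on $Z\cup\{a,x\}$, and hence everywhere by comparison. Thus $\gamma>1-2\beta$. If $\gamma=h_a(x)$, we are done.

Otherwise, use the norm $\|\phi\|_*=(\mathcal R(\phi)/\operatorname{cap}(a,Z))^{1/q}$ on functions vanishing on $Z$. We have $\|h_a\|_*=1$ and $\|h_x\|_*\le1+\beta$, while (4) gives $\|h_a+h_x\|_*\ge2-2\beta$. This space embeds isometrically in $\ell^q$, which is uniformly convex [21]. So $\|h_a-h_x\|_*\le1/4$ if $\beta$ is small in terms of $q$. By (4) at $x$, $1-h_a(x)\le(1+\beta)/4\le1/2$. ∎

## Appendix B. Proof of Theorem 1

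By (M), every admissible sphere-valued map jumps between some pair of neighbors. We minimize energy plus a penalty for covering the jumps. If $\Theta$ were too large, one member of the cover could be removed at a profit. Since $K_x$ may vary without bound over $V$, we keep a separate copy of the map for each scale of $K_x$ and weight the copies geometrically.

### B.1 A covering lemma

Assume (1) with $\Theta\ge\max\{2^q,2\beta^{1-q}\}$; otherwise there is nothing to prove. For each $x$, fix a sign vector $o(x)$ attaining $K_x$, and write $h_x=h_x^{Z_{o(x)}}$. By (4),

$$
K_x\,h_a(x)^q\le K_a\qquad\text{for all }a,x. \tag{8}
$$

If $x\sim y$, then (1) and (4) give $h_y(x)\ge1/2$. Hence

$$
K_x\le2^qK_y\qquad\text{for }x\sim y. \tag{9}
$$

Partition $V$ into *classes* according to $o(x)$ and the integer $i$ with $(1+\beta)^i\le K_x<(1+\beta)^{i+1}$. Write $\tau(x)$ for the class of $x$, and $\kappa_\tau=(1+\beta)^i$ for the scale of a class $\tau$.

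**Lemma 4.** *Let $\tau$ be a class, let $F$ be a vector function on $V$, and put $r_x=\max_{y\sim x}|F(x)-F(y)|$, an empty maximum being $0$. There is a set $S\subset\tau$ with*

$$
\Theta\sum_{b\in S}K_br_b^q\le4\mathcal R(F),
$$

*such that each $x\in\tau$ with $r_x>0$ has some $b\in S$ satisfying*

$$
r_x\le r_b,\qquad |F(x)-F(b)|\le2r_b,\qquad h_b(x)\ge1/2.
$$

*Proof.* Define a measure on $V$ by $\mu(z)=\sum_{z'}w_{zz'}|F(z)-F(z')|^q$. Its total mass is $2\mathcal R(F)$. For $x\in\tau$ with $r_x>0$, let

$$
U_x=\{h_x>1-\beta\}\cap\{|F-F(x)|<r_x\},\qquad
\phi=\min\Big\{[h_x]_{1-\beta}^1,\ \Big(1-\frac{|F-F(x)|}{r_x}\Big)_+\Big\}.
$$

The function $\phi$ equals $1$ at $x$, vanishes at a neighbor of $x$, and vanishes off $U_x$. By (1) and (6),

$$
\Theta K_x\le\mathcal R(\phi)\le\beta^{1-q}K_x+r_x^{-q}\mu(U_x).
$$

So $\Theta K_xr_x^q\le2\mu(U_x)$.

Go through these points in decreasing order of $r_x$, and put a point in $S$ if its set $U_x$ is disjoint from those already chosen. Summing over $S$ gives the first claim. Every $U_x$ meets some chosen $U_b$ with $r_b\ge r_x$. The triangle inequality and Lemma 3 give the other claims. ∎

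### B.2 Proof of part (a)

**Step 1: the variational problem.** Consider families of admissible maps $\sigma^\tau:V\to\mathbb S^{d-1}$, one for each class, such that

$$
\sigma^{\tau(x)}(y)=\sigma^{\tau(y)}(y)\qquad\text{whenever }x\sim y. \tag{10}
$$

Put $\sigma(x)=\sigma^{\tau(x)}(x)$. Call $x$ *singular* if $|\sigma(x)-\sigma(y)|>1$ for some $y\sim x$. A *cover* is a set $A\subset V$ such that every singular $x$ has $h_a(x)\ge1/2$ for some $a\in A$. Minimize

$$
J=\sum_\tau\kappa_\tau\mathcal R(\sigma^\tau)+\Lambda\Theta\sum_{a\in A}K_a^2
$$

over families and their covers. The choice $\sigma^\tau(x)=o(x)/\sqrt d$, $A=V$ is feasible. For each $A$ the feasible families form a compact set, so a minimizer exists.

By (M), two neighbors have values of $\sigma$ with negative inner product. Hence $A\ne\emptyset$. Fix $a\in A$, and write $h=h_a$, $K=K_a$ and $o=o(a)$.

Call a class *light* if $\kappa_\tau\le8^qK$. At most $2^d$ classes share a scale, so

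$$
\sum_{\tau\text{ light}}\kappa_\tau\le CK. \tag{11}
$$

By (8) and (9), $\tau(x)$ is light whenever $x$ or a neighbor of $x$ lies in $\{h>1/4\}$.

Let $E_\tau(t)$ be the energy of $\sigma^\tau$ on the edges with both ends in $\{h\ge t\}$. Put $E(t)=\sum_{\tau\text{ light}}\kappa_\tau E_\tau(t)$.

**Step 2: cutting off.** Let $1/4\le t-2\ell<t\le1/2$ and $I=\{h>t-\ell\}$. For light $\tau$, define

$$
\chi=[h]_{t-\ell}^{t},\qquad \chi'=[h]_{t-2\ell}^{t-\ell},\qquad v^\tau=(1-\chi)\sigma^\tau,\qquad F^\tau=\chi'\cdot(v^\tau,1)\in\mathbb R^{d+1}.
$$

The map $F^\tau$ is constant on $\{h\ge t\}$. On every edge, $|dF^\tau|\le|d\sigma^\tau|+|d\chi|+2|d\chi'|$. On an edge with an end in $\{h<t-2\ell\}$, we have $|dF^\tau|\le2|d\chi'|$. So (6) and (11) give

$$
Q:=\sum_{\tau\text{ light}}\kappa_\tau\mathcal R(F^\tau)\le C\big(E(t-2\ell)-E(t)+K^2\ell^{1-q}\big). \tag{12}
$$

Since $\chi'=1$ on $I$, we also have

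$$
|v^\tau(x)-v^\tau(y)|\le2|F^\tau(x)-F^\tau(y)|\qquad(x\in I,\ y\in V). \tag{13}
$$

**Step 3: projecting back to the sphere.** Let $D=\{\zeta\in\mathbb R^d:|\zeta|\le1/2,\ o_i\zeta_i\le0\text{ for all }i\}$. For $\zeta\in D$ and $v\neq\zeta$ in the closed unit ball, let $\Pi_\zeta(v)$ be the point where the ray from $\zeta$ through $v$ meets $\mathbb S^{d-1}$. This is a uniformly Lipschitz function of $(v-\zeta)/|v-\zeta|$, so

$$
|\Pi_\zeta(v)-\Pi_\zeta(v')|\le C\,\frac{|v-v'|}{|v-\zeta|}. \tag{14}
$$

It fixes the sphere pointwise. It also preserves each inequality $o_iv_i\ge0$, because $\Pi_\zeta(v)=v+s(v-\zeta)$ with $s\ge0$.

Remove from $D$ the balls of radius $cN^{-2/d}$ about the at most $N^2$ values $v^\tau(x)$. For small $c$, at least half the volume remains. Choose $\zeta$ uniformly in the remainder. Its density is at most $C$, and

$$
\mathbb E\,|v^\tau(x)-\zeta|^{-q}\le C\int_{cN^{-2/d}}^2s^{d-1-q}\,ds\le C\Lambda. \tag{15}
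$$

Replace $\sigma^\tau$ by $\Pi_\zeta\circ v^\tau$ for every light class, and leave the other maps unchanged. Only values on $I$ change. As $I$ avoids $Z_o$, all face constraints on $I$ have the form $o_i\sigma_i\ge0$, so the new maps are admissible. Condition (10) persists: if $y\in I$ and $x\sim y$, both classes are light and undergo the same operation at $y$.

On the edges meeting $I$, the old weighted energy of the light maps is at least $E(t)$. By (13)–(15), the new weighted energy on these edges has expectation at most $C\Lambda Q$.

**Step 4: repairing the cover.** For each light $\tau$, apply Lemma 4 to $F^\tau$, obtaining a set $S^\tau$ and radii $r_x$ for $x\in\tau$. Remove $a$ from $A$, and add every $b\in S^\tau$ with

$$
|F^\tau(b)-(\zeta,1)|\le C_0r_b, \tag{16}
$$

where $C_0$ is a large constant.

We check that this is a cover for the new family. Let $x$ be singular for that family, because of a neighbor $y$.

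- Suppose neither point is in $I$. Then $x$ was already singular. Since $h(x)<1/2$, it was covered by a member of $A$ other than $a$.
- Suppose one of the two points, say $p$, is in $I$. Then $\tau=\tau(x)$ is light. By (10), (13) and (14), we have $r_x>0$ and $|F^\tau(p)-(\zeta,1)|\le Cr_x$. The point $b$ assigned to $x$ by Lemma 4 therefore satisfies (16), and $h_b(x)\ge1/2$.

The event (16) has probability at most $Cr_b^d$. This is at most $Cr_b^q$, since $r_b\le3$ and $q\le d$. By Lemma 4 and $K_b\le2\kappa_\tau$, the expected added penalty is at most

$$
C\Lambda\Theta\sum_{\tau\text{ light}}\sum_{b\in S^\tau}K_b^2r_b^q\le C\Lambda Q.
$$

**Step 5: iteration.** The modification cannot decrease $J$. Taking expectations, we find that $Y(t):=E(t)+\Lambda\Theta K^2$ is at most $C\Lambda Q$. By (12), with $B=C\Lambda\ge1$,

$$
Y(t)\le B\big(Y(t-2\ell)-Y(t)+K^2\ell^{1-q}\big)\qquad\big(\tfrac14\le t-2\ell<t\le\tfrac12\big). \tag{17}
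$$

Set $t_0=1/2$, and define

$$
\ell_j=\big(2BK^2/Y(t_j)\big)^{1/(q-1)},\qquad t_{j+1}=t_j-2\ell_j .
$$

As long as $t_{j+1}\ge1/4$, (17) gives $Y(t_{j+1})\ge(1+\frac1{2B})Y(t_j)$. The widths then decay geometrically, and every partial sum that is defined obeys

$$
\sum_j2\ell_j\le CB\ell_0\le C\Lambda\,\Theta^{-1/(q-1)}.
$$

If the right side were at most $1/4$, the iteration would never stop and $Y(t_j)$ would tend to infinity. But $Y$ is bounded, since the graph is finite. Hence $\Theta\le C\Lambda^{q-1}$. ∎

### B.3 Proof of part (b)

We add $k=q-d$ dimensions and apply part (a). The grid $V'=V_n\times\{0,\dots,m\}^k$, $m\ge n$, is a $q$-frame. Put the weights $w$ on each copy of $V_n$. Join $(x,s)$ to $(x,s')$ with weight $\Theta K_x$ when $s,s'$ differ by one unit step.

A neighbor of $(x,s)$ is reached by at most $k$ such steps and at most one move between neighbors within a copy. By (1), (4) and the triangle inequality, the capacity between $(x,s)$ and any neighbor is at least $c\Theta K_x$.

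To bound the capacity $K'_{(x,s)}$ to the faces, use the test function

$$
(z,s')\mapsto(2h_x(z)-1)_+\,\big(1-2\|s'-s\|/m\big)_+ .
$$

It vanishes on one face of each pair. On its support, $K_z\le2^qK_x$ by (8). Thus $K'_{(x,s)}\le CK_x(m^k+\Theta n^dm^{-d})$. Part (a), in dimension $q$, now gives

$$
\Theta\le C(\log m)^{q-1}\big(m^k+\Theta n^dm^{-d}\big).
$$

Take $m=\lceil C_1n(\log n)^{(q-1)/d}\rceil$ with $C_1$ large. The second term is absorbed by the left side, and the claim follows. ∎

## Appendix C. Proof of Theorem 3

For $q>d$, the proof of Theorem 2 shows that the lattice has $\mathrm{Err}(w,r)\le Cr^\alpha$. For $q<d$, necessity follows from Theorem 2.

Let $q=d$, and suppose the limit is zero for graphs on a sequence of $\eta_n$-dense sets with $\eta_n\to0$. Lemma 1 then has two consequences for all large $n$:

- Condition (1) holds with $\Theta=\Theta_n\to\infty$.
- For some fixed $r_0>0$, we have $\operatorname{cap}(x,y)\ge2^qK_y$ whenever $0<\|x-y\|\le r_0$.

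Constants below may depend on $r_0$. By (4) and (8), $h_y(x)\ge1/2$ and $K_x\le2^qK_y$ whenever $\|x-y\|\le r_0$. Chaining across the cube shows that all $K_x$ are within a constant factor of $K=\min_xK_x$. In particular, the number of classes is bounded.

Choose an $r_0$-net $Y_i$ of $\Gamma_i^+$ of bounded size, and put

$$
F_i=\min\Big\{1,\ 2\max_{y\in Y_i}h_y\Big\}.
$$

For $y\in\Gamma_i^+$, the set $Z_{o(y)}$ does not contain $y$, so it contains $\Gamma_i^-$. Hence $F_i=0$ on $\Gamma_i^-$ and $F_i=1$ on $\Gamma_i^+$. The map $F=(F_1,\dots,F_d)$ satisfies $\mathcal R(F)\le CK$.

For each $\zeta\in[0,1]^d$, the map $F-\zeta$ is admissible. By (M), $|F(x)-\zeta|\le r_x$ for some $x$. Unless $\zeta$ lies in the finite set $F(V)$, this forces $r_x>0$. Apply Lemma 4 to each class. The balls with centers $F(b)$ and radii $3r_b$ then cover almost all of the unit cube, so

$$
1\le C\sum_br_b^d\le\frac{C\,\mathcal R(F)}{\Theta_nK}\le\frac{C}{\Theta_n}.
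$$

This is impossible for large $n$. ∎
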